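# A sharp step size bound for the Euler discretization of exponentially stable linear inclusions

Claude

*Autonomous unpublished manuscript*

Abstract— **Convergence of a primal-dual algorithm is often deduced from exponential stability of the flow that it discretizes, at the cost of a very small step size. We determine how far this deduction can be improved when the flow is described by a linear differential inclusion. Suppose that the matrices of the inclusion have norm at most $\nu$ and that its trajectories decay as $K\mathrm e^{-\rho t}$ under arbitrary switching. We prove that the largest forward Euler step size that preserves stability for all such inclusions, in all dimensions, is $\rho/(\nu^2\min\{1+\ln K,\ \nu/\rho\})$ up to absolute constants. Thus the cost of overshoot is logarithmic, and it saturates at step sizes of order $\rho^2/\nu^3$. Sharpness follows from an explicit switched system, which is not itself a primal-dual instance. The same threshold governs the preservation of contractivity for Lipschitz vector fields that contract in a norm within a factor $K$ of the Euclidean norm.**

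## I. Introduction

Many optimization algorithms are forward Euler discretizations of flows that are easier to analyze than the algorithms themselves. Ding, Hu, Dhingra, and Jovanović [1] study the discretization of the primal-dual (PD) flow of the proximal augmented Lagrangian [2]. Their Theorem 1, which follows Qu and Li [3, Lemma 5], transfers stability to discrete time using a Lipschitz constant $\nu$, a decay rate $\rho$, and the condition number $\kappa_p$ of a Lyapunov matrix. It requires a step size of order $\rho/(\nu^2K^2)$, where $K=\sqrt{\kappa_p}$ bounds the overshoot of the flow. In one experiment in [1], this route restricts the step size to $5.7\times10^{-16}$, although $0.0528$ works. We ask what step size the three numbers $\nu$, $\rho$, and $K$ can guarantee for the linear inclusions that underlie this analysis.

Existing general bounds depend polynomially on either the overshoot or the dimension. When contraction and Lipschitz continuity are measured in the same norm, step sizes below $\rho/(\nu(\nu+\rho))$ suffice [4, Theorem 8], but the usual change of norm multiplies $\nu$ by $K$. Stable linear inclusions have long been known to admit stable Euler discretizations [5]. For matrices with real spectra, Protasov and Jungers [6] give a step size that is linear in the stability margin and decays as $n^{-2}$ with the dimension $n$. Protasov [7] treats general spectra through Markov–Bernstein constants. We are not aware of a published bound that is independent of both dimension and overshoot, or of a matching obstruction.

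Our contributions are:

1) We show that a step size of order $\rho/(\nu^2\min\{1+\ln K,\nu/\rho\})$ retains half of the decay rate of a stable linear inclusion.
2) We construct inclusions showing that this is optimal up to an absolute constant, for all $\nu$, $\rho$, and $K$, when the dimension is unrestricted.
3) We deduce that the Euler scheme can overestimate the Lyapunov exponent by order $\sqrt\alpha$, and by no more, uniformly in the dimension.
4) We obtain the same threshold for preserving contractivity of autonomous nonlinear systems.

Section II formulates the problem. Section III contains the results and their proofs. Section IV applies them to the PD algorithm and explains the scope of the lower bound.

## II. Problem formulation and background

Throughout, $\|\cdot\|$ is the Euclidean norm. A vector norm and its induced matrix norm share the same symbol.

### A. Primal-dual dynamics as a linear inclusion

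Consider the minimization of $f(x)+g(Tx)$, where $f$ is $m_f$-strongly convex with an $L_f$-Lipschitz gradient and $g$ is proper, closed, and convex. With $M_{\mu g}$ the Moreau envelope and $w=(x,y)$, the PD flow and algorithm of [1], [2] are

$$\dot w=F(w),\qquad w^{k+1}=w^k+\alpha F(w^k),\tag{1}$$

$$F(w)=\begin{bmatrix}-\nabla f(x)-T^T\nabla M_{\mu g}(Tx+\mu y)\\ \mu\nabla M_{\mu g}(Tx+\mu y)-\mu y\end{bmatrix}.$$

Increments of $\nabla f$ and $\mu\nabla M_{\mu g}$ are represented by symmetric matrices $m_fI\preceq H\preceq L_fI$ and $0\preceq\Gamma\preceq I$. Hence $F(w)-F(w')=A(w-w')$ for some $A$ in the family $\mathcal A_{\rm pd}$ of matrices

$$\begin{bmatrix}-H-\frac1\mu T^T\Gamma T&-T^T\Gamma\\ \Gamma T&-\mu(I-\Gamma)\end{bmatrix}.\tag{2}$$

Certificates based on pointwise sector constraints, as in [1], [2], remain valid when $H$ and $\Gamma$ vary arbitrarily in time.

### B. Stable families and their discretization

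Let $\mathcal A$ be a family of real $n\times n$ matrices, and let $0<\rho\le\nu$ and $K\ge1$.

*Assumption 1:* Every $A\in\mathcal A$ satisfies $\|A\|\le\nu$, and

$$\|\mathrm e^{t_kA_k}\cdots\mathrm e^{t_1A_1}\|\le K\mathrm e^{-\rho(t_1+\dots+t_k)}\tag{3}$$

for all $k$, all $A_j\in\mathcal A$, and all $t_j\ge0$.

Let $|w|_*$ be the supremum of $\mathrm e^{\rho(t_1+\dots+t_k)}\|\mathrm e^{t_kA_k}\cdots\mathrm e^{t_1A_1}w\|$ over these choices. This standard Lyapunov norm on $\mathbb C^n$ satisfies

$$\|w\|\le|w|_*\le K\|w\|,\qquad|\mathrm e^{tA}|_*\le\mathrm e^{-\rho t}\quad(A\in\mathcal A,\ t\ge0).\tag{4}$$

The Euler discretization is

$$w^{k}=(I+\alpha A_k)\,w^{k-1},\qquad A_k\in\mathcal A.\tag{5}$$

Let $r_\alpha$ be the joint spectral radius of $I+\alpha\mathcal A$, that is, the limit of the $k$th root of the largest norm of a product of $k$ factors. We call (5) *unstable* if $r_\alpha>1$. By the Berger–Wang theorem [8], this holds exactly when some product has spectral radius greater than one. In that case a periodic sequence $A_k$ produces exponential divergence.

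Our results are stated in terms of

$$\Lambda:=\min\{1+\ln K,\ \nu/\rho\}\ \ge\ 1.$$

## III. Main results

Section III-A gives the sufficient step size. Sections III-B and III-C prove its sharpness, and Section III-D treats nonlinear systems.

### A. Step size guaranteeing exponential convergence

We first record a consequence of the classical two-constants theorem [9].

*Lemma 1:* Let $Q$ be a matrix function that is analytic near the disc $|h|\le1/2$. Suppose that, in some norm, $|Q|\le m$ on $[0,1/2]$ and $|Q|\le m\mathrm e^d$ on the disc, where $d\ge0$. Then, for $0<\alpha\le1/2$,

$$|Q(-\alpha)|\le m\,\mathrm e^{2d\sqrt\alpha}.\tag{6a}$$

If $d\ge2$, then also

$$|Q(-\alpha)|\le m\,\mathrm e^{9d^2\alpha}.\tag{6b}$$

*Proof:* The function $\ln(|Q(z^2/2)|/m)$ is subharmonic on the upper half of the unit disc. It is at most $0$ on the diameter and at most $d$ on the arc. The harmonic measure of the arc is

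$$\tfrac2\pi\arg\tfrac{1+z}{1-z}\le\tfrac4\pi\arctan|z|\le\sqrt2\,|z|.$$

The maximum principle gives $|Q(h)|\le m\mathrm e^{2d\sqrt{|h|}}$ for $|h|\le1/2$. This proves (6a), and it proves (6b) when $\alpha\ge d^{-2}$.

On $|h|\le d^{-2}$, we have $|Q(h)-Q(0)|\le(\mathrm e^2+1)m\le9m$. For $\alpha<d^{-2}$, the Schwarz lemma therefore gives $|Q(-\alpha)|\le m(1+9d^2\alpha)$. ∎

*Theorem 2:* Let Assumption 1 hold and let

$$0<\alpha\le\frac{\rho}{400\,\nu^2\Lambda}.\tag{7}$$

Then every trajectory of (5) satisfies $\|w^k\|\le2K\mathrm e^{-\rho\alpha k/2}\|w^0\|$.

*Proof:* Rescale time so that $\nu=1$. For $A\in\mathcal A$ and complex $|h|<1$, define

$$E_h(A):=\exp\Big(\alpha\sum_{j\ge1}\frac{h^{j-1}A^j}{j}\Big)=(I-hA)^{-\alpha/h}.$$

Then $E_0(A)=\mathrm e^{\alpha A}$ and $E_{-\alpha}(A)=I+\alpha A$. Moreover, $\|E_h(A)\|\le4^\alpha$ for $|h|\le1/2$.

For $0<h\le1/2$, let $\tau$ have the gamma distribution with shape $\alpha/h$ and scale $h$. Its moment generating function gives $E_h(A)=\mathbb E\,\mathrm e^{\tau A}$. By (4) and the bound $\ln(1+x)\ge0.8x$ on $[0,1/2]$,

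$$|E_h(A)|_*\le\mathbb E\,\mathrm e^{-\rho\tau}=(1+h\rho)^{-\alpha/h}\le\mathrm e^{-0.8\rho\alpha}.$$

Set $t=k\alpha$ and $Q(h)=E_h(A_k)\cdots E_h(A_1)$. Then $Q(-\alpha)$ is the transition matrix of (5), and

$$|Q(h)|_*\le\mathrm e^{-0.8\rho t}\ \text{ on }[0,\tfrac12],\qquad\|Q(h)\|\le4^t\ \text{ on }|h|\le\tfrac12.$$

Below we use $\ln4+0.8\rho\le2.2$.

*Case 1: $\Lambda=1/\rho$.* Apply (6a) in the Euclidean norm, with $m=K\mathrm e^{-0.8\rho t}$ and $d=2.2t$:

$$\|Q(-\alpha)\|\le K\exp\big((-0.8\rho+4.4\sqrt\alpha)\,t\big).\tag{8}$$

Since $\sqrt\alpha\le\rho/20$, the claim follows. The derivation of (8) is valid for all $0\le\rho\le1$ and $\alpha\le1/2$.

*Case 2: $\Lambda=1+\ln K\le1/\rho$.* Suppose that $t\le\Lambda+\alpha$. Then $\ln K+2.2t\le3.2\Lambda$. Apply (6b) in the norm $|\cdot|_*$, with $m=\mathrm e^{-0.8\rho t}$ and $d=3.2\Lambda$. By (7),

$$|Q(-\alpha)|_*\le\exp(-0.8\rho t+0.3\rho\Lambda).$$

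Split an arbitrary product into blocks of $\lceil\Lambda/\alpha\rceil$ factors and one shorter block. A full block has duration $t\ge\Lambda$, so its norm is at most $\mathrm e^{-\rho t/2}$. The shorter block satisfies the same bound up to a factor $\mathrm e^{0.3}<2$. Multiplying these bounds and using (4) completes the proof. ∎

### B. A stable family that requires small step sizes

The system constructed next has $N$ modes. It remembers which mode was active at a random recent time, and it is damped whenever the remembered mode is active. In continuous time, no switching signal can avoid such coincidences. The Euler scheme avoids almost all of them by changing the mode after every step. A triangular matrix amplifies the damping by a factor $\ell$ while remaining bounded after a diagonal scaling.

The use of coincidences was suggested by the quantum collision algorithm of [10], and the continuation argument above resembles the polynomial method for that problem [11]. Neither result is used in the proofs.

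*Theorem 3:* Let $\ell\ge2$ and $N\ge54\ell^2$ be integers, and let $\gamma=\ell/(200N)$. There is a family of $N$ matrices of size $N\ell$ that satisfies Assumption 1 with

$$(\nu,\rho,K)=(6,\ \gamma,\ 8^\ell)$$

and for which (5) is unstable for every $\alpha\ge37/N$.

*Proof:* Let $\mathbf 1\in\mathbb R^\ell$ be the vector of ones and $v=\mathbf 1/\sqrt\ell$. Let $V$ be the lower triangular $\ell\times\ell$ matrix with $1/2$ on the diagonal and $1$ below it, a discrete Volterra operator. Let $\Omega$ be skew-symmetric and tridiagonal, with $\Omega_{j,j+1}=j(\ell-j)/\ell^2\le1/4$. Define

$$G:=\Omega-\tfrac1\ell I+\tfrac2{\ell^2}V.$$

Since $(\Omega\mathbf 1)_j=(\ell-2j+1)/\ell^2$ and $(V\mathbf 1)_j=j-1/2$, we have

$$V+V^T=\ell vv^T,\qquad G+G^T=-\tfrac2\ell(I-vv^T),\qquad Gv=G^Tv=0.\tag{9}$$

Also, $\|V\|\le\ell$ and $\|G\|\le1/2+3/\ell\le2$.

The state is $w=(w_1,\dots,w_N)$ with $w_j\in\mathbb R^\ell$. Write $s(w)=\sum_jw_j$. For $i=1,\dots,N$, define $B_i$ by

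$$(B_iw)_j=(G-I)w_j+\delta_{ij}\big(s(w)-Vw_i\big).\tag{10}$$

Then $s(B_iw)=Gs(w)-Vw_i$. With $D=\operatorname{diag}(2^{-1},\dots,2^{-\ell})$, introduce the norms

$$|w|_E^2:=\|Ds(w)\|^2+\sum_j\|Dw_j\|^2,\qquad|w|_1:=\sum_j\|w_j\|.$$

They satisfy $|w|_E\le|w|_1$. The first comes from an inner product. Our family is $\{B_i+\gamma I\}$, written in a basis that is orthonormal for this inner product. We verify its properties in four steps.

**Checking the norm bound**

Bounding each diagonal separately gives

$$\|DVD^{-1}\|\le\tfrac32,\qquad\|DGD^{-1}\|\le\tfrac58+\tfrac1\ell+\tfrac3{\ell^2}\le2.$$

Let $X^2=\sum_j\|Dw_j\|^2$ and $Y=\|Ds(w)\|$. Then

$$|B_iw|_E^2\le(1.5X+2Y)^2+(4.5X+Y)^2\le27.5\,|w|_E^2.$$

Hence $|B_i+\gamma I|_E\le6$.

**Checking the decay rate**

Fix a piecewise constant signal $i(t)$ and consider $\dot w=B_{i(t)}w$. We claim that

$$|w(t)|_1\le|w(0)|_1\ \ (t\ge0),\qquad|w(1)|_1\le\mathrm e^{-2\gamma}|w(0)|_1.\tag{11}$$

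By linearity, we may assume that $w(0)$ has a single nonzero block $w_j(0)$, of unit length.

We represent the solution as a random evolution [12]. Take a Poisson process of unit rate. Start a label at $J(0)=j$, and reset it to $i(\tau)$ at each arrival time $\tau$. Let $c(t)$ be the indicator of $J(t)=i(t)$, and solve

$$\dot z=(G-c(t)V)z,\qquad z(0)=w_j(0).$$

The vectors $\bar z_m(t)=\mathbb E[z(t)\mathbb 1_{\{J(t)=m\}}]$ satisfy

$$\dot{\bar z}_m=(G-\delta_{m,i(t)}V)\bar z_m-\bar z_m+\delta_{m,i(t)}\,s(\bar z),$$

where the last two terms account for the resets. This is the system defined by (10). Thus $w=\bar z$ and $|w(t)|_1\le\mathbb E\|z(t)\|$.

Put $a=v^Tz$. By (9),

$$\tfrac{\mathrm d}{\mathrm dt}\|z\|^2=-\tfrac2\ell(\|z\|^2-a^2)-\ell c\,a^2,\qquad\dot a=-c\,v^TVz.\tag{12}$$

In particular, $\|z\|\le1$, which proves the first part of (11). It also follows that $|\dot a|\le\ell c$.

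We next show that

$$\mathbb P\Big(\int_0^1c\,\mathrm dt\ge\frac1{2N}\Big)\ge\frac1{2\mathrm e}.\tag{13}$$

With probability $1/\mathrm e$, there is exactly one arrival $\tau$ in $[0,1]$, and it is then uniformly distributed. In this case the integral is at least the time that mode $i(\tau)$ is active during $[\tau,1]$. For each mode, the instants at which it is active with less than $1/(2N)$ of active time remaining have measure at most $1/(2N)$. The union over all modes has measure at most $1/2$, which proves (13).

On the event in (13), we claim that $\Delta:=1-\|z(1)\|^2\ge\ell/(8N)$. There are two cases.

1) Suppose that $|a|<3/4$ throughout $[0,1]$. Then (12) gives $\Delta\ge\frac2\ell(\frac7{16}-\Delta)$. Hence $\Delta\ge7/(16\ell)\ge\ell/(8N)$.

2) Suppose that $|a(t_0)|\ge3/4$ for some $t_0\in[0,1]$. Set $\phi(t)=\ell\int_0^tc$. Since $|\dot a|\le\dot\phi$, we have $|a(t)|\ge1/2$ whenever $|\phi(t)-\phi(t_0)|\le1/4$. Therefore
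$$\Delta\ge\int_0^1a^2\,\mathrm d\phi\ge\tfrac14\min\{\tfrac14,\phi(1)\}\ge\tfrac{\ell}{8N}.$$

Thus $\|z(1)\|\le1-\ell/(16N)$ on this event, and

$$\mathbb E\|z(1)\|\le1-\frac{\ell}{32\mathrm eN}\le1-2\gamma.$$

This proves (11). By iteration, the transition matrix over any interval of length $t$ has $|\cdot|_1$-norm at most $2\mathrm e^{-2\gamma t}$.

**Checking the overshoot**

A direct comparison of the two norms would introduce a dependence on $N$, so we split the solution. Let $|w(0)|_E=1$ and write $w=p+q$, where $p_j(t)=\mathrm e^{(G-I)t}w_j(0)$. Since $\|\mathrm e^{Gt}\|\le1$ and $\|D^{-1}\|=2^\ell$, each of $|p(t)|_E$, $\|p_j(t)\|$, and $\|s(p(t))\|$ is at most $2^\ell\mathrm e^{-t}$.

The remainder starts at zero and solves $\dot q=B_{i(t)}q+b(t)$, where the only nonzero block of $b$ is $s(p)-Vp_{i(t)}$. Thus $|b(t)|_1\le(1+\ell)2^\ell\mathrm e^{-t}$. Variation of constants gives $|q(t)|_1\le3(1+\ell)2^\ell\mathrm e^{-2\gamma t}$. Hence

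$$|w(t)|_E\le(4+3\ell)2^\ell\mathrm e^{-2\gamma t}\le8^\ell\mathrm e^{-2\gamma t}.$$

Adding $\gamma I$ to every mode yields (3) with $\rho=\gamma$ and $K=8^\ell$.

**Instability of the discretization**

Let $\beta=36/N$. Then $\beta\le1/6$ and $\beta\ell=7200\gamma\le1/3$. Let $S$ be the cyclic shift $(Sw)_j=w_{j+1}$. Since $B_{i+1}=S^{-1}B_iS$ and $S^N=I$,

$$(I+\beta B_N)\cdots(I+\beta B_1)=W^N,\qquad W:=S(I+\beta B_1).\tag{14}$$

We show that $W$ has an eigenvalue in the open disc $|\lambda-1|<\beta\gamma$.

For $\varepsilon\in[0,1]$, define $W_\varepsilon$ by replacing $Vw_i$ with $\varepsilon Vw_i$ in (10), leaving $G$ unchanged. The matrix $W_0$ preserves the functional $v^Ts(w)$, so it has the eigenvalue $1$. By continuity of the spectrum, it suffices to show that no $W_\varepsilon$ has an eigenvalue on the boundary of the disc.

Suppose that $W_\varepsilon w=\lambda w$, where $\lambda=1+\beta\zeta$ and $|\zeta|=\gamma$. With $s=s(w)$ and $R=(1-\beta)I+\beta G$, this means

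$$\lambda w_j=Rw_{j+1}\ \ (j<N),\qquad\lambda w_N=(R-\varepsilon\beta V)w_1+\beta s.\tag{15}$$

Eliminating the intermediate blocks gives (16a) below, and summing the equations gives (16b):

$$\lambda^Nw_1=R^{N-1}\big((R-\varepsilon\beta V)w_1+\beta s\big),\tag{16a}$$

$$(\zeta I-G)s=-\varepsilon Vw_1.\tag{16b}$$

By (9), $\|R\|^2\le(1-\beta)^2+4\beta^2\le(1-\beta/2)^2$. Since $|\lambda|\ge1-\beta\gamma$, we obtain $\|R\|/|\lambda|\le1-\beta/3$ and $\|R\|^{N-1}/|\lambda|^N\le2\mathrm e^{-12}$. Therefore (16a) gives $\|w_1\|\le2\mathrm e^{-12}(2\|w_1\|+\beta\|s\|)$, and so

$$\|w_1\|\le4\mathrm e^{-12}\beta\|s\|.$$

The matrix $G$ vanishes on $v$ and leaves $v^\perp$ invariant, where its symmetric part is $-I/\ell$. Since $1/\ell-\gamma\ge\gamma$, it follows that $\|(\zeta I-G)s\|\ge\gamma\|s\|$. Now (16b) yields

$$\gamma\|s\|\le\ell\|w_1\|\le28800\,\mathrm e^{-12}\gamma\|s\|\le0.2\,\gamma\|s\|.$$

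Hence $s=w_1=0$, and (15) gives $w=0$, as required.

We conclude that $W$ has spectral radius greater than $1-\beta\gamma$. For $\alpha_0=\beta/(1-\beta\gamma)\le37/N$,

$$I+\alpha_0(B_i+\gamma I)=(1-\beta\gamma)^{-1}(I+\beta B_i),$$

so (14) gives $r_{\alpha_0}>1$.

Finally, let $\alpha\ge\alpha_0$. Each $I+\alpha_0A$ is a convex combination of $I$ and $I+\alpha A$. A product of $k$ factors with step size $\alpha_0$ is therefore a convex combination of products of at most $k$ factors with step size $\alpha$. Thus $r_{\alpha_0}\le\max\{1,r_\alpha\}$, and $r_\alpha>1$. ∎

### C. Sharpness of the step size bound

*Theorem 4:* There is an absolute constant $C\ge1$ with the following property. For all $0<\rho\le\nu$ and $K\ge1$, some finite family satisfies Assumption 1 and makes (5) unstable for every

$$\alpha\ge\frac{C\rho}{\nu^2\Lambda}.$$

*Proof:* Rescale so that $\nu=6$, and put $\ell=\lfloor10^{-5}\Lambda\rfloor$.

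If $\ell\ge2$, take $N=\lfloor\ell/(200\rho)\rfloor$. Then $\gamma\ge\rho$. The inequality $\Lambda\le6/\rho$ gives $N\ge54\ell^2$, and $\Lambda\le1+\ln K$ gives $8^\ell\le K$. Theorem 3 applies, and $37/N\le3\cdot10^9\rho/\Lambda$.

If $\ell<2$, then $\Lambda<2\cdot10^5$. Take the single matrix

$$A=\begin{bmatrix}-\rho&\omega\\-\omega&-\rho\end{bmatrix},\qquad\omega^2=\nu^2-\rho^2.\tag{17}$$

It satisfies Assumption 1, and the eigenvalues of $I+\alpha A$ have squared modulus $1-2\alpha\rho+\alpha^2\nu^2$. This exceeds one for $\alpha>2\rho/\nu^2$. ∎

*Remark 1:* The constants have not been optimized, and $C$ is large. With $N=54\ell^2$, Theorem 3 gives instability in dimension $n=54\ell^3$ at step sizes of order $n^{-1/3}\rho/\nu^2$. Hence a bound that is linear in $\rho$ and independent of $K$, like that of [6], must deteriorate polynomially with $n$ if it is to cover arbitrary spectra.

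The Lyapunov exponent $\sigma$ of $\mathcal A$ is the infimum of the real numbers $-\rho$ for which (3) holds with some $K$. Its Euler approximation is $\sigma_\alpha=\alpha^{-1}\ln r_\alpha$.

*Corollary 5:* There is an absolute constant $c_0>0$ such that, for $0<\alpha\nu\le1/8$,

$$c_0\,\nu\sqrt{\alpha\nu}\ \le\ \sup_{\mathcal A}\,(\sigma_\alpha-\sigma)\ \le\ 16\,\nu\sqrt{\alpha\nu}.$$

The supremum is over families of matrices of norm at most $\nu$, in all dimensions.

*Proof:* For the upper bound, let $\nu=1$, so that $|\sigma|\le1$. Take $\sigma'\in(\sigma,1]$, or $\sigma'=1$ if $\sigma=1$. The matrices $B=(A-\sigma'I)/2$ have norm at most one and satisfy (3) with $\rho=0$ and some $K$. Moreover,

$$I+\alpha A=(1+\alpha\sigma')(I+\beta B),\qquad\beta=\frac{2\alpha}{1+\alpha\sigma'}\le\frac{16\alpha}7.$$

By (8), $\ln r_\alpha\le\alpha\sigma'+4.4\beta^{3/2}\le\alpha(\sigma'+16\sqrt\alpha)$. Now let $\sigma'\to\sigma$.

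For the lower bound, let $\nu=6$. Apply Theorem 3 with $\ell=\lceil\alpha^{-1/2}\rceil$ and $N=54\ell^2$. Then $\sigma_\alpha>0$ and $\sigma\le-\gamma\le-\sqrt\alpha/21600$. ∎

### D. Autonomous contracting systems

For a norm $|\cdot|_*$, let $\eta(A)=\lim_{h\downarrow0}(|I+hA|_*-1)/h$ be the logarithmic norm; see [4]. The function $\eta$ is convex, and $\eta(A)\le-\rho$ holds exactly when $|\mathrm e^{tA}|_*\le\mathrm e^{-\rho t}$ for all $t\ge0$.

*Assumption 2:* The field $F:\mathbb R^n\to\mathbb R^n$ is $\nu$-Lipschitz in the Euclidean norm. For some norm with $\|w\|\le|w|_*\le K\|w\|$, its Jacobian satisfies $\eta(F'(w))\le-\rho$ almost everywhere.

*Theorem 6:* Let $0<\rho\le\nu$ and $K\ge1$, and write $\Phi(w)=w+\alpha F(w)$.

(i) Under Assumption 2 and (7), the $k$th iterate of $\Phi$ has Euclidean Lipschitz constant at most $2K\mathrm e^{-\rho\alpha k/2}$.

(ii) For each $\alpha\ge32C\rho/(\nu^2\Lambda)$, there is a field satisfying Assumption 2 for which these Lipschitz constants grow exponentially. In particular, $\Phi$ is not a contraction in any norm.

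*Proof:* (i) The set $\mathcal A=\{A:\|A\|\le\nu,\ \eta(A)\le-\rho\}$ is compact and convex, and it satisfies Assumption 1. The Jacobians of mollifications of $F$ lie in $\mathcal A$. Integrating along a segment and passing to the limit gives $F(w)-F(w')=A(w-w')$ for some $A\in\mathcal A$. Thus differences of trajectories obey (5), and Theorem 2 applies.

(ii) If $\alpha>2\rho/\nu^2$, use (17). Otherwise $\nu/\rho\ge\Lambda\ge16$, and $2\alpha\rho<1$. Apply Theorem 4 with parameters $(\nu/2,2\rho,K)$, whose value of $\Lambda$ is at least a quarter of the original one. We obtain a family $\mathcal A$, a norm $|\cdot|_*$ satisfying (4) at rate $2\rho$, and a periodic sequence $A_k\in\mathcal A$ whose Euler products grow exponentially.

Set $u^k=(1-2\alpha\rho)^k$. By linear interpolation, choose a Lipschitz map $\tilde A:\mathbb R\to\operatorname{conv}\mathcal A$ with $\tilde A(\ln u^k)=A_{k+1}$. For small $\varepsilon>0$, let

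$$\chi(r)=\min\{1,\ \varepsilon\max\{0,\ln(\varepsilon/r)\}\},\qquad\chi(0)=1.$$

This cutoff equals one near zero, vanishes for $r\ge\varepsilon$, and satisfies $|r\chi'(r)|\le\varepsilon$. Define

$$F(u,\xi)=\begin{bmatrix}-2\rho u\\-2\rho\xi+\chi(\|\xi\|/|u|)\,\big(\tilde A(\ln|u|)+2\rho I\big)\xi\end{bmatrix},$$

with the cutoff term equal to zero at $u=0$.

This field is continuous, and it is locally Lipschitz away from the origin. Derivatives of $\chi$ contribute $O(\varepsilon)$ to its Jacobian because $|r\chi'|\le\varepsilon$. Derivatives of $\tilde A$ contribute $O(\varepsilon)$ because $\|\xi\|\le\varepsilon|u|$ on the support of the cutoff. Hence, uniformly almost everywhere,

$$F'=\operatorname{diag}\big(-2\rho,\ \chi\tilde A-2\rho(1-\chi)I\big)+O(\varepsilon).$$

The block diagonal term has Euclidean norm at most $\nu/2$. Its logarithmic norm with respect to $(u^2+|\xi|_*^2)^{1/2}$ is at most $-2\rho$. Thus Assumption 2 holds for small $\varepsilon$.

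The Euler orbit of $(1,0)$ is $(u^k,0)$, and $\chi=1$ near each of its points. The derivative of the $k$th iterate with respect to $\xi$ at $(1,0)$ is therefore $(I+\alpha A_k)\cdots(I+\alpha A_1)$, which grows exponentially. ∎

*Remark 2:* Part (ii) establishes a loss of contractivity. Unlike Theorem 4, it does not assert that a trajectory diverges.

## IV. Consequences for the primal-dual algorithm

Changing the sign of the first block row in (2) gives the symmetric matrix

$$\operatorname{diag}(H,-\mu I)+\tfrac1\mu[\,T\ \ \mu I\,]^T\,\Gamma\,[\,T\ \ \mu I\,].$$

We may therefore take $\nu=L_f+\mu+\|T\|^2/\mu$ for $\mathcal A_{\rm pd}$. If this family satisfies (3) and $\bar w$ is the equilibrium of (1), then Theorem 2 gives

$$\|w^k-\bar w\|\le2K\mathrm e^{-\rho\alpha k/2}\|w^0-\bar w\|\qquad\text{for}\quad\alpha\le\frac{\rho}{400\,\nu^2}\max\Big\{\frac1{1+\ln K},\ \frac\rho\nu\Big\}.$$

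When $T$ has full row rank and $\mu\ge L_f-m_f$, the certificate of [2] supplies (3) with $K=\sqrt{\kappa_p}$. The step size $\rho^2/(400\nu^3)$ can then be chosen without knowing $\kappa_p$, which removes one of the two unknowns noted in [1, Remark 1]. Any larger decay rate certified for $\mathcal A_{\rm pd}$ by a non-quadratic Lyapunov function can be used in the same way.

Theorem 4 shows that an argument using only Assumption 1 can improve this step size by at most a constant factor. Our example has a non-quadratic Lyapunov norm and is not constructed from matrices of the form (2). It therefore does not exclude better bounds that exploit a quadratic certificate or the PD structure, such as the step size range in [1, Theorem 3].
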